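# Near-Logarithmic Degree Does Not Suffice for Learning ORs from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a monotone OR over $d$ boolean variables from bags of two feature-vectors, each known to contain exactly one positive vector. A random labeling satisfies half of these bags. Saket (NeurIPS 2021) proved that beating $1/2$ by a constant is NP-hard for functions of constantly many linear thresholds, and asked whether polynomial threshold functions (PTFs) can do better.

We rule out accuracy $1/2+\delta$ for any function of $\ell$ PTFs of degree $D$ whenever $D\log(\ell/\delta)\le(\log d)^{1-\gamma}$, for any constant $\gamma>0$, unless NP has randomized quasi-polynomial time algorithms. Thus the degree can be nearly logarithmic, or $\ell$ and $1/\delta$ can be almost polynomial. For constant parameters we obtain NP-hardness. The degree bound is tight up to a polynomial, since one PTF of degree $O(\log^4 d)$ achieves accuracy $1-1/d$.

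The main tool is a switching lemma. If each input bit is replaced by a random block of heavy-tailed size, then every low-degree PTF becomes a shallow zero-error decision tree in the original bits.

## 1 Introduction

A *polynomial threshold function* (PTF) of degree $D$ is a classifier $\mathsf{pos}(P(\mathbf x))$, where $P$ is a real polynomial of degree at most $D$ and $\mathsf{pos}(a):=\mathbb 1_{\{a>0\}}$. Linear threshold functions (LTFs) are the case $D=1$. In *learning from label proportions* (LLP), the learner sees bags of feature-vectors and only the average label of each bag. A classifier *satisfies* a bag if it reproduces that average.

The simplest bags that hide their labels are the *non-monochromatic* pairs, with one positive and one negative vector. Saket [20] showed that $1/2$ is the best efficiently achievable accuracy on such bags, even for a monotone OR target, if the hypothesis is a function of constantly many LTFs. We ask: *how complex must the hypothesis be before an efficient learner can beat $1/2$?*

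### 1.1 Previous Work on LLP

The closest result is Theorem 1.2 of [20]. For constants $\ell$ and $\delta>0$, it shows that satisfying a $(1/2+\delta)$-fraction of such bags by a function of $\ell$ LTFs is NP-hard. The same paper achieves $1/2+\Omega(1/d)$ with one LTF.

For LTF targets, Saket [21] later proved hardness factors $4/9$ for bags of size at most two and $1/q$ for bags of size at most $q$. These results also concern constantly many LTFs, and they necessarily use bags other than non-monochromatic pairs. Guruswami and Saket [11] proved hardness of learning ORs by CNFs with constantly many clauses and by DNFs of constant width. Both [20] and [11] leave PTF hypotheses open.

### 1.2 Problem Definition

Throughout, a *bag* is a pair $\{\mathbf x,\mathbf y\}$ of vectors in $\{0,1\}^d$ with label proportion $1/2$. An *instance* is a distribution over bags. It is *explicit* if it is uniform over a given list, with repetitions allowed. The *value* of a classifier $h$ is $\Pr[h(\mathbf x)\ne h(\mathbf y)]$. An instance is *satisfiable* if some monotone OR has value $1$.

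A *$(D,\ell)$-hypothesis* is $F(\mathsf{pos}(P_1),\dots,\mathsf{pos}(P_\ell))$, where each $P_s$ has degree at most $D$ and $F$ is any boolean function.

A *$(D,\ell,\delta)$-learner* draws independent bags from any satisfiable instance and runs in time $2^{(\log d)^{O(1)}}$. With probability at least $2/3$, it outputs a $(D,\ell)$-hypothesis of value at least $1/2+\delta$, given by the coefficients of the $P_s$ and a circuit for $F$. The parameters $D$, $\ell$ and $\delta\in(0,1/2]$ are functions of $d$ computable in time $\mathrm{poly}(d)$. Logarithms are to base 2.

### 1.3 Our Results

A short algorithm shows how far a hardness result can reach.

**Theorem 1.1.** *There is a $(D,1,1/2-1/d)$-learner with $D=O(\log^4 d)$. There is also a $(1,d,1/2-1/d)$-learner.*

Our main result is the following.

**Theorem 1.2.** *Let $\kappa:=D\log(\ell/\delta)$.*

1. *For constants $D,\ell,\delta$, it is NP-hard to find a $(D,\ell)$-hypothesis of value $1/2+\delta$ for a given explicit satisfiable instance.*
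2. *If $\kappa\le(\log d)^{1-\gamma}$ for a constant $\gamma>0$, there is no $(D,\ell,\delta)$-learner unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.*
3. *If $\kappa\le\log d/(\log\log d)^{12}$, there is no $(D,\ell,\delta)$-learner unless 3SAT has randomized algorithms of running time $2^{O(n^\gamma)}$ for every $\gamma>0$.*

Theorem 1.2 of [20] is the case $D=1$ of part 1. Part 2 lets all three parameters vary together. For any $a,b\ge0$ with $a+b<1$, it rules out $2^{(\log d)^b}$ PTFs of degree $(\log d)^a$ with advantage $2^{-(\log d)^b}$.

In part 3, taking one parameter at a time, $\ell$ and $1/\delta$ reach $d^{1/\mathrm{poly}\log\log d}$. By Theorem 1.1 and [20], neither can exceed $O(d)$.

**Previous Related Work.** Bhattacharyya, Ghoshal and Saket [4] proved hardness of learning noisy halfspaces over real vectors by constant-degree PTFs. For noisy ORs, Ghoshal and Saket [10], extending [9], ruled out functions of constantly many LTFs. The regularity lemmas of [7, 12] decompose a PTF by a decision tree whose leaves are nearly constant or have low influences. Our trees follow their pattern, and the new point is that heavy tails make the low-influence leaves rare. Restriction lemmas for PTFs [14, 15] instead fix most of the input and obtain a nearly constant function.

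### 1.4 Overview of Algorithmic Result

Two variables on opposite sides of a bag cannot both belong to the target. We record such conflicts in a graph and close it under a sound inference rule. Either vector of a bag then determines the common neighborhoods of both vectors, and comparing these two sets separates the pair.

### 1.5 Overview of Hardness Result

We keep the outer structure of [20]. Two Label Cover vertices with a common neighbor receive complementary random sets of that neighbor's labels. A label is switched on by placing a nonzero block in its coordinates. Varying the number of ones to defeat majorities is an idea of [20], and sampling a size from many scales appears in [11].

We give each block an independent density with a power-law tail. Intuitively, a few blocks then dominate any low-degree polynomial. Lemma B.1 shows that a decision tree reading few of the on/off bits usually certifies the sign. Two such trees behave independently unless they read consistent labels. Moreover, $\ell$ trees can be run in succession, so the loss is only polynomial in $\ell$.

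To prove the lemma, we query variables greedily. The only obstruction is a leaf where the $\ell_1$ mass of the coefficients is large and spread over many variables. At such a leaf, artificial heavy-tailed multipliers would create many large derivatives. A concavity argument shows that the block distribution already absorbs these multipliers, while anti-concentration shows that many large derivatives are unlikely.

## 2 Learning with Polylogarithmic Degree

*Proof of Theorem 1.1.* Identify vectors with subsets of $[d]$, and let $A^*$ be the set of variables of the target. For a symmetric relation $\mathcal G$ on $[d]$, with loops allowed, put
$$N(\mathbf x):=\{j:(i,j)\in\mathcal G\text{ for all }i\in\mathbf x\}.$$
Draw $O(d^3)$ bags. Start with the pairs in $\mathbf x\times\mathbf y$ for each drawn bag. Then keep adding the pairs in $N(\mathbf x)\times N(\mathbf y)$, for drawn bags, until nothing changes. Pairs are always added in both orders.

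No pair in $A^*\times A^*$ is ever added. Initially this holds because one vector of each bag misses $A^*$. Later it holds because, if $\mathbf x$ meets $A^*$, then $N(\mathbf x)$ misses $A^*$.

At the end, consider a drawn bag with $\mathbf x$ positive. Closure gives $N(\mathbf y)\subseteq N(N(\mathbf x))$, and $\mathbf y\subseteq N(\mathbf x)$ gives the reverse inclusion. So $N(N(\mathbf x))=N(\mathbf y)$, and likewise $N(N(\mathbf y))=N(\mathbf x)$. These two sets differ, since only $N(\mathbf y)\supseteq\mathbf x$ meets $A^*$. Hence
$$h_{\mathcal G}(\mathbf x):=\mathsf{pos}\Big(\sum_{i\in N(N(\mathbf x))}2^i-\sum_{i\in N(\mathbf x)}2^i\Big)$$
satisfies every drawn bag. There are at most $2^{d^2}$ relations, so with probability $0.9$ its value is at least $1-1/(2d)$. It is a function of the $d$ bits of $N(\mathbf x)$, each a negated OR. This proves the second claim.

The bits of $N(\mathbf x)$ and $N(N(\mathbf x))$ form two layers of $d$ negated ORs. An OR of at most $d$ bits has a samplable random polynomial of degree $O(\log d\log(1/\varepsilon))$ that equals it on each input with probability $1-\varepsilon$ [2]. Substitute these with $\varepsilon=1/(80d^2)$. The result is a PTF of degree $O(\log^4d)$ that differs from $h_{\mathcal G}$ on a given bag with probability at most $1/(20d)$. By Markov's inequality, with probability $0.9$ the value drops by at most $1/(2d)$. ∎

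## 3 Smooth Label Cover and Statement of Hardness Reduction

**Definition 3.1.** A *Label Cover* instance $\mathcal L$ has vertex sets $V,U$ and a distribution over edges $e=(v,u)$. It has label sets $\Sigma_v$ for $v\in V$ and $\Sigma$ for $U$, all of size at most $M$, and maps $\pi_e:\Sigma_v\to\Sigma$. Its *value* is the maximum of $\Pr_e[\pi_e(\sigma(v))=\sigma(u)]$ over partial labelings $\sigma$, where an edge with an unlabeled endpoint fails. It is *$\eta$-smooth* if $\Pr[\pi_e(i)=\pi_e(i')\mid v]\le\eta$ for every $v$ and all distinct $i,i'\in\Sigma_v$.

**Theorem 3.2.** *For $\eta\in(0,1/2]$, a 3SAT formula of size $n$ reduces to an $\eta$-smooth instance that has value $1$ if the formula is satisfiable and at most $\eta$ otherwise. This can be done in either of two ways:*

- *(a) for constant $\eta$, in polynomial time, with constant $M$ and the uniform distribution on a bi-regular graph;*
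- *(b) for any $\eta$, in time $(1/\eta)^{O(\log^8n)}$.*

Part (a) is Khot's Smooth Label Cover [16], as stated in [20, Theorem 3.2]. Part (b) is a standard algebraic construction, proved in Appendix A.2.

**Theorem 3.3.** *Given $D,\ell,\delta$, there is $\eta$ with $\log(1/\eta)=O(\kappa\log^2(2\kappa))$ such that every $\eta$-smooth $\mathcal L$ yields an instance $\mathcal D$ of dimension $d\le|V|(M\ell/\delta)^{O(\log 2D)}$ with the following properties.*

- (Completeness) *If $\mathcal L$ has value $1$, then $\mathcal D$ is satisfiable.*
- (Soundness) *If $\mathcal L$ has value at most $\eta$, then every $(D,\ell)$-hypothesis has value at most $1/2+\delta$.*

*Bags can be sampled in time $\mathrm{poly}(d,|\mathcal L|)$. For constant $D,\ell,\delta$ and $\mathcal L$ from Theorem 3.2(a), $\mathcal D$ can be listed explicitly in polynomial time.*

The proof is in Appendices B and C.

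*Proof of Theorem 1.2.* Apply Theorem 3.3 with $\delta/2$ in place of $\delta$. Part 1 follows from Theorem 3.2(a).

With Theorem 3.2(b), the dimension and running time are $2^{O(\kappa\log^{11}(n\kappa))}$. For part 2, choose $\log d=\lceil(\log n)^{12/\gamma}\rceil$. For part 3, choose $\log d=\lceil n^\alpha\rceil$ for a small constant $\alpha>0$. In both cases $\kappa(d)\log^{11}(n\kappa(d))=o(\log d)$, so we can pad the vectors with zeros to dimension $d$.

Run the learner within its time bound, and reject if its output does not have the form of a $(D,\ell)$-hypothesis. Otherwise, use $O(1/\delta^2)$ fresh bags to distinguish value at least $1/2+\delta$ from value at most $1/2+\delta/2$. This decides 3SAT with bounded error in time $2^{(\log d)^{O(1)}}$. That is quasi-polynomial in part 2 and $2^{n^{O(\alpha)}}$ in part 3. ∎

## 4 Conclusions and Future Work

Under the assumption of Theorem 1.2(3), the PTF degree needed to learn an OR from non-monochromatic pairs lies between $(\log d)^{1-o(1)}$ and $O(\log^4d)$. The exact exponent is open. So is hardness for $\ell$ or $1/\delta$ equal to $d^{\Omega(1)}$. It would also be interesting to replace the product $D\log(\ell/\delta)$ by a sum, and to base the bounds for growing parameters on polynomial-time reductions.

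## A Preliminaries for Hardness Result

For $f:\{0,1\}^m\to\mathbb R$, write $f=\sum_T\hat f(T)\chi_T$ with $\chi_T(z)=\prod_{i\in T}(2z_i-1)$. Let $\|f\|^2=\mathsf E f^2$ under the uniform distribution, and let $\mathrm{Inf}_i(f)=\sum_{T\ni i}\hat f(T)^2$. Put $\partial_if=f|_{z_i=1}-f|_{z_i=0}$ and $\partial_S=\prod_{i\in S}\partial_i$. Then
$$\partial_Sf=2^{|S|}\sum_{T\supseteq S}\hat f(T)\chi_{T\setminus S}.\tag{1}$$
For a node $\rho$ of a decision tree, $f_\rho$ is the corresponding restriction.

We use the following facts for $f$ of degree at most $k$. Here $f(\mathbf g)$ denotes the result of replacing the $2z_i-1$ by independent standard Gaussians.

- **Hypercontractivity** [18, Ch. 9]. $\mathsf Ef^4\le9^k\|f\|^4$. By Paley–Zygmund, $\Pr[|f|\ge\|f\|/2]\ge9^{-k}/2$.
- **Invariance** [17, Theorem 2.1]. If $\mathrm{Inf}_i(f)\le\tau\,\mathrm{Var}f$ for all $i$, the distribution functions of $f(z)$ and $f(\mathbf g)$ differ by $O(k\tau^{1/(8k)})$ everywhere.
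- **Carbery–Wright** [6]. $\Pr[|f(\mathbf g)|\le\tau\|f\|]=O(k\tau^{1/k})$ for $f\neq0$.

We also use the **Markov brothers' inequality** [5]: a univariate polynomial $\varphi$ of degree at most $k$ has $\max_{[0,1]}|\varphi'|\le2k^2\max_{[0,1]}|\varphi|$.

### A.1 Two decision trees

The first lemma is a form of the regularity lemma of [7, 12]. We prove the version we need.

**Lemma A.1.** *For $k\ge1$ and $\varepsilon\in(0,1/2]$ there is $K_1=(k/\varepsilon)^{O(k)}$ such that every $f$ of degree at most $k$ has a decision tree of depth at most $K_1$ with*
$$\Pr_z\big[|f(z)|<\|f_\rho\|/K_1\big]\le\varepsilon,$$
*where $\rho$ is the leaf reached by $z$.*

*Proof.* Let $\tau=(\varepsilon/Ck)^{16k}$ for a large constant $C$. Stop at $\rho$ if all influences of $f_\rho$ are at most $\tau\|f_\rho\|^2$. Otherwise query a most influential variable.

Let $I_\rho=\sum_i\mathrm{Inf}_i(f_\rho)\le k\|f_\rho\|^2$. Querying $i$ lowers the expectation of $I_\rho$ by $\mathrm{Inf}_i(f_\rho)\ge(\tau/k)I_\rho$. At a non-stopping node, $\|f_\rho\|^2\le I_\rho/\tau$. So after $L=\lceil(k/\tau)\ln(2k/\tau)\rceil$ queries,
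$$\mathsf E[f^2\mathbb 1_{\text{not stopped}}]\le(k/\tau)e^{-\tau L/k}\|f\|^2\le\|f\|^2/2 .$$
By Cauchy–Schwarz and hypercontractivity, the tree has stopped with probability at least $9^{-k}/4$. The same holds from every node. Truncating at depth $O(9^kL\log(2/\varepsilon))$ therefore cuts off probability at most $\varepsilon/2$.

At a stopping node with $f_\rho\ne0$, normalize so that $\|f_\rho\|=1$. If $\mathrm{Var}f_\rho<\sqrt\tau$, Chebyshev's inequality gives $\Pr[|f_\rho|<1/2]\le16\sqrt\tau$. Otherwise, invariance and Carbery–Wright give $\Pr[|f_\rho|<\tau]=O(k\tau^{1/(16k)})$. Both bounds are at most $\varepsilon/2$. ∎

The second tree works with $\ell_1$ mass. Put
$$\Phi(g)=\sum_{T\ne\emptyset}|\hat g(T)|,\qquad w_i(g)=\sum_{T\ni i}|\hat g(T)|.$$
Call $g$ *decided* if $|\hat g(\emptyset)|>\Phi(g)$. A decided $g$ has the same sign on **every** input. Call $g$ *$\tau$-spread* if it is undecided and $w_i(g)\le\tau\Phi(g)$ for all $i$.

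**Lemma A.2.** *Let $\tau,\varepsilon\in(0,1/2]$. Every $g$ of degree at most $D$ has a decision tree of depth $2^{O(D)}\tau^{-2}\log(1/\varepsilon)$ such that $g_\rho$ is decided or $\tau$-spread with probability at least $1-\varepsilon$.*

*Proof.* Stop at decided or spread nodes. Otherwise query a variable maximizing $w_i$. Restriction never increases any $w_j$, and $\Phi\le\sum_jw_j\le D\Phi$. So each query multiplies $\sum_jw_j$ by at most $1-\tau/D$.

Let $p=9^{-D}/8$ and $L=\lceil CD^4/\tau^2\rceil$ for a large constant $C$. It suffices to show that, from any node, the tree stops within $L$ queries with probability at least $p$. Suppose this fails at some node, and rename its polynomial $g$. Then $\Phi(g)>0$.

If $z$ is at a non-stopping node $\rho$ after $L$ queries, then $g_\rho$ is undecided, and (1) gives
$$\sum_{S\text{ unqueried}}2^{-|S|}|\partial_Sg(z)|\le2^D\sum_T|\hat g_\rho(T)|\le2^{D+1}De^{-\tau L/D}\Phi(g).\tag{2}$$
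The sum is over all sets containing no queried variable, including $\emptyset$.

Let $H$ be the set of variables queried with probability at least $p/D$ in these $L$ steps, so $|H|\le LD/p$. Fix $S$ disjoint from $H$ with $|S|\le D$. We have $|\partial_Sg(z)|\ge\|\partial_Sg\|/2$ with probability at least $4p$. With probability at least $2p$ this holds, the tree has not stopped, and $S$ is unqueried. Taking expectations in (2),
$$p\sum_{S\cap H=\emptyset}2^{-|S|}\|\partial_Sg\|\le2^{D+1}De^{-\tau L/D}\Phi(g).$$
For $S=T\setminus H$ we have $|\hat g(T)|\le2^{-|S|}\|\partial_Sg\|$. Each $S$ arises from at most $(|H|+1)^D$ sets $T$ of size at most $D$. So the sum on the left is at least $\Phi(g)/(|H|+1)^D$, and
$$e^{\tau L/D}\le(2^{D+1}D/p)(LD/p+1)^D .$$
This is false for large $C$. ∎

### A.2 Proof of Theorem 3.2(b)

This is the usual subspace-versus-point construction [1, 8, 19], with the vanishing test of [3]. We use the line-point test of Arora and Sudan [1], in the following form [13, Theorem 1.5].

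> There is a constant $c_0>0$ such that the following holds whenever $\gamma>(\Delta/q)^{c_0}$. Let $f:\mathbb F_q^m\to\mathbb F_q$, and assign a polynomial of degree at most $\Delta$ to each line. If a random line's polynomial agrees with $f$ at a random point of that line with probability at least $3\gamma$, then $f$ agrees with some polynomial of degree at most $\Delta$ on at least a $2\gamma$-fraction of points.

Let $s=\lceil\log n\rceil$, $r=3s+3$, $m=r+1$, $\Delta=3r$ and $\gamma=\eta/6$. Let $q$ be the least power of two above $(\Delta/\gamma)^C$, for a large constant $C$. Fix distinct $\alpha_0=0,\alpha_1,\dots,\alpha_r\in\mathbb F_q$.

Index the formula's variables by $\{0,1\}^s$. Write $\zeta\in\mathbb F_q^r$ as $(\mathbf a_1,\mathbf a_2,\mathbf a_3,b_1,b_2,b_3)$ with $\mathbf a_j\in\mathbb F_q^s$. A boolean $\zeta$ encodes the clause "variable $\mathbf a_j$ equals $b_j$ for some $j$". Let $\mathrm{Cl}(\zeta)$ be the multilinear extension of the indicator of the formula's clauses. The *test at $\zeta$* for a function $F$ on $\mathbb F_q^m$ is
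$$\mathrm{Cl}(\zeta)\prod_{j=1}^3\big(F(\mathbf a_j,\mathbf 0)-b_j\big)=\sum_{j=1}^r(\zeta_j^2-\zeta_j)F(\zeta,\alpha_j).\tag{3}$$

Let $U=\mathbb F_q^m$ and $\Sigma=\mathbb F_q$. To sample an edge, choose $v=(\zeta,\mathbf p_1,\mathbf p_2)$ uniformly, with $\mathbf p_1,\mathbf p_2\in\mathbb F_q^m$. Let $W_v$ be the span of the three vectors $(\mathbf a_j,\mathbf 0)$ together with $(\zeta,0)$, $(\mathbf 0,1)$, $\mathbf p_1$ and $\mathbf p_2$. Choose $u\in W_v$ uniformly.

The labels of $v$ are the polynomial functions of degree at most $\Delta$ on $W_v$ that pass the test at $\zeta$. The map $\pi_e$ is evaluation at $u$. Then $M\le q^{(\Delta+1)^7}$, which gives the running time. By Schwartz–Zippel, the instance is $(\Delta/q)$-smooth.

*Completeness.* Let $A$ be the multilinear extension of a satisfying assignment. The polynomial $\mathrm{Cl}(\zeta)\prod_j(A(\mathbf a_j)-b_j)$ vanishes on $\{0,1\}^r$. It therefore equals $\sum_j(\zeta_j^2-\zeta_j)B_j(\zeta)$ with $\deg B_j\le2r$. Interpolate $F$ of degree at most $\Delta$ with $F(\zeta,0)=A(\mathbf a_1)$ and $F(\zeta,\alpha_j)=B_j(\zeta)$. Its restrictions satisfy every edge.

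*Soundness.* Suppose the formula is unsatisfiable. Every polynomial $F$ of degree at most $\Delta$ fails (3) at some boolean $\zeta$. So it passes at a random $\zeta$ with probability at most $10r/q$.

Fix labels $g_v$ for $V$ and $f$ for $U$. Let $F_1,\dots,F_k$ be all polynomials of degree at most $\Delta$ that agree with $f$ on at least a $\gamma$-fraction of points. Inclusion–exclusion gives $k\le2/\gamma$. For each $i$, $g_v$ can equal $F_i|_{W_v}$ only if $F_i$ passes the test. Hence $\Pr[g_v(u)=F_i(u)]\le(10r+\Delta)/q$.

Define $f'(u)=u_1^{\Delta+1}$ where $f(u)$ equals some $F_i(u)$, and $f'(u)=f(u)$ elsewhere. Every polynomial of degree at most $\Delta$ agrees with $f'$ on a fraction less than $\gamma+(\Delta+1)/q\le2\gamma$.

Draw a second uniform point $u'\in W_v$, and view $u,u'$ as random combinations of the seven spanning vectors. Their coefficients on $\mathbf p_1,\mathbf p_2$ form an invertible matrix with probability $1-O(1/q)$, and in that case $(u,u')$ is uniform. So, conditioned on $u\ne u'$, the line through them is $O(1/q)$-close to uniform. Given $v$ and this line, $u$ is uniform on the line.

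Assign to each line the restriction of a $g_v$ that agrees best with $f'$. The line-point theorem then gives $\Pr[g_v(u)=f'(u)]\le3\gamma+O(1/q)$. The value of the labeling is thus at most
$$3\gamma+O(1/q)+\frac2\gamma\cdot\frac{10r+\Delta}q\le\eta.\qquad∎$$

## B Hardness Reduction and Proof of Theorem 3.3

Given $D$, $M$ and $\varepsilon\in(0,1/2]$, let $G$ be the least power of two with $G\ge16D^2$. Put
$$\Lambda=2^{12},\qquad B=\Lambda G^2,\qquad R=\lceil\log(M/\varepsilon)\rceil,\qquad Q=GB^RR.$$

**Block distribution $\nu$ on $\{0,1\}^Q$.**

1. Choose a level $L\in\{0,\dots,R\}$ with probabilities $p_k=2^{-k-1}$ for $k<R$ and $p_R=2^{-R}$.
2. Choose a *pool* $X\subseteq[Q]$, including each element independently with probability $B^{L-R}$.
3. Choose $r_0,r_1,\dots,r_Q\in[G]$ independently and uniformly. Output the indicator vector $Y$ of $\{j\in X:r_j\le r_0\}$.

Note that
$$\Pr[Y=\mathbf 0]\le e^{-QB^{-R}/G}\le\varepsilon/M.\tag{4}$$

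The following switching lemma is proved in Appendix C.

**Lemma B.1.** *There is $t=(D/\varepsilon)^{O(D\log2D)}$, independent of $M$, with the following property. Let $P$ have degree at most $D$ on $(\{0,1\}^Q)^M$. For every $\mathbf Y=(Y_1,\dots,Y_M)$ there is a decision tree $\mathcal T_{\mathbf Y}$ of depth at most $t$ on $z\in\{0,1\}^M$ such that:*

- *for every $z$, the output is either $\mathsf{pos}(P(z_1Y_1,\dots,z_MY_M))$ or $\perp$;*
- *for $\mathbf Y\sim\nu^M$ and uniform $z$, the output is $\perp$ with probability at most $17\varepsilon$.*

Set $\varepsilon=\delta/(72\ell)$ and $\eta=\delta/(4\ell^2t^2)$. The feature space has a block of $Q$ coordinates for each pair $(v,i)$ with $v\in V$ and $i\in\Sigma_v$.

**Bag distribution $\mathcal D$.**

1. Sample $u$ from its marginal. Given $u$, sample independent edges $e=(v,u)$ and $e'=(w,u)$.
2. Sample a uniform $J\in\{0,1\}^\Sigma$.
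3. Sample independent blocks $Y_i\sim\nu$ for $i\in\Sigma_v$ and $Y'_i\sim\nu$ for $i\in\Sigma_w$.
4. Replace every zero block among these by the all-ones block.
5. Let $\mathbf x$ have block $(v,i)$ equal to $J_{\pi_e(i)}Y_i$. Let $\mathbf y$ have block $(w,i)$ equal to $(1-J_{\pi_{e'}(i)})Y'_i$. All their other blocks are zero. Output $\{\mathbf x,\mathbf y\}$.

The bounds on $\eta$, the dimension and the sampling time follow from the parameter choices. For constant parameters, steps 2–5 use a constant number of random bits, so all outcomes can be listed.

### B.1 Proof of Completeness

Let $\sigma$ satisfy every edge. Take the OR of all coordinates in the blocks $(v,\sigma(v))$, $v\in V$. The blocks are nonzero after step 4, so this OR equals $J_{\sigma(u)}$ on $\mathbf x$ and $1-J_{\sigma(u)}$ on $\mathbf y$. It satisfies every bag.

### B.2 Proof of Soundness

Fix a $(D,\ell)$-hypothesis $h$. By (4), omitting step 4 changes its value by at most $2\varepsilon$, so we omit that step.

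For each $v$, set all blocks outside $v$ to zero in the $\ell$ polynomials and apply Lemma B.1 to each. Run the $\ell$ trees in succession, without repeating queries. This gives a tree $\mathcal T_{v,\mathbf Y}$ of depth at most $\ell t$ that outputs the value of $h$ or $\perp$. It does not depend on $u$.

In the *real* experiment, $\mathcal T_{v,\mathbf Y}$ reads $J\circ\pi_e$ and $\mathcal T_{w,\mathbf Y'}$ reads $(1-J)\circ\pi_{e'}$. In the *ideal* experiment, they read independent uniform strings. Let $I,I'$ be the queried sets. A *collision* occurs if $\pi_e$ is not injective on $I$, or $\pi_{e'}$ is not injective on $I'$, or $\pi_e(I)\cap\pi_{e'}(I')\ne\emptyset$.

For fixed $e,e',\mathbf Y,\mathbf Y'$, a collision-free pair of paths has probability $2^{-|I|-|I'|}$ in both experiments. So the total variation distance between the two distributions of paths is at most the ideal probability of a collision. We now bound that probability.

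In the ideal experiment, $I$ is independent of $e$ given $v$, and similarly for $I'$. By smoothness, each of the first two kinds of collision has probability at most $(\ell t)^2\eta/2$.

For the third kind, consider the following random labeling. Label each $v$ by a random element of an independent sample of $I$. For each $u$, independently sample $e'$ and $I'$, and label $u$ by the projection of a random element of $I'$. Leave a vertex unlabeled if its set is empty. The expected value of this labeling is at least
$$\Pr[\pi_e(I)\cap\pi_{e'}(I')\ne\emptyset]/(\ell t)^2,$$
and it is at most $\eta$. Altogether, a collision has ideal probability at most $2(\ell t)^2\eta=\delta/2$.

The trees never err, even on correlated inputs. So a satisfied bag requires outputs $\{0,1\}$ or an output $\perp$. In the ideal experiment the two outputs are independent and identically distributed given $u$. They therefore form the set $\{0,1\}$ with probability at most $1/2$. One of them is $\perp$ with probability at most $34\ell\varepsilon$. The value of $h$ is thus at most
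$$1/2+34\ell\varepsilon+\delta/2+2\varepsilon\le1/2+\delta.\qquad∎$$

## C Proof of the Switching Lemma

Subtracting a small positive constant from $P$ preserves $\mathsf{pos}(P)$ and lets us assume that $P$ never vanishes on the cube. Let $K_1$ be given by Lemma A.1 for degree $k=D(1+2\log G)$. Put
$$K=\frac{K_1+5^DK_1^2/\varepsilon}{\varepsilon},\qquad\omega=(16\cdot10^DK)^{-2},\qquad\tau=\frac{\omega}{2D3^D}.$$

Let $g(z)=P(z_1Y_1,\dots,z_MY_M)$, and let $\mathcal T_{\mathbf Y}$ be its tree from Lemma A.2. The tree outputs the constant value of $\mathsf{pos}(g_\rho)$ at decided leaves and $\perp$ elsewhere. It never errs, and its depth is $(D/\varepsilon)^{O(D\log2D)}$. It remains to prove
$$\Pr_{\mathbf Y,z}[\text{the leaf reached is $\tau$-spread}]\le16\varepsilon.\tag{5}$$

Let $Z=\{i:z_i=0\}$, and let $X_i$ be the pool of $Y_i$. For nonempty $S\subseteq Z$ with $|S|\le D$, define
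$$a_S=\Big(\frac{\partial_Sg(z)}{g(z)}\Big)^2,\qquad b_S=\mathsf E\big[a_S\,\big|\,z,\ (Y_i)_{i\notin Z},\ (X_i)_{i\in Z}\big].$$
For a nonnegative vector $c$ indexed by these sets, put
$$\Psi(c)=\min\Big\{K,\ \min_{A\subseteq[M]}\Big(|A|+\sum_{S\cap A=\emptyset}c_S\Big)\Big\}.$$
This function takes values in $[0,K]$. It is a minimum of nondecreasing affine functions, so it is nondecreasing and concave.

Let $\lambda_1,\dots,\lambda_M$ be independent of each other and of everything above. Each equals $\Lambda^j$ with probability $q_j=4^{-j}/2$ for $j\ge0$, and equals $0$ with the remaining probability $1/3$. Write $(\lambda c)_S=c_S\prod_{i\in S}\lambda_i$. We have
$$\sum_jq_j2^j=1,\qquad\Pr[\lambda_i\ge s^{-3}]\ge\sqrt s/6\quad\text{for }0<s\le1.\tag{6}$$
The second bound follows from $\Pr[\lambda_i\ge\Lambda^j]=\frac23 4^{-j}$ with $j=\lceil\frac14\log(1/s)\rceil$.

Lemmas C.1, C.3 and C.5 below give
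$$\frac K4\Pr[\text{spread}]\le\mathsf E\Psi(\lambda a)\le\mathsf E\Psi(b)+\varepsilon K\le4\varepsilon K,$$
which proves (5).

### C.1 Large derivatives are concentrated on few blocks

**Lemma C.1.** $\mathsf E\Psi(b)\le3\varepsilon K$.

*Proof.* Fix all pools. Regard $f=g(z)$ as a function of $z$ and of the uniform bits encoding $r_0,\dots,r_Q$ in each block. Each coordinate of $z_iY_i$ depends on at most $1+2\log G$ bits. So $f$ has degree at most $k$, and degree at most $D$ in $z$.

Apply Lemma A.1 to $f$, and let $\rho$ be the leaf reached. Let $A$ be the set of $i$ such that $z_i$ or another bit of block $i$ was queried. Then $|A|\le K_1$.

For $S$ disjoint from $A$, let $\beta_S$ be the average of $(\partial_Sf)^2$ over the $r$-bits of the blocks in $S$. Here the derivative is taken in the $z$-variables. If $S\subseteq Z$, then $\beta_S=b_Sf^2$. The averaged bits are unqueried, so (1) gives
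$$\mathsf E\Big[\sum_{S\cap A=\emptyset}\beta_S\,\Big|\,\rho\Big]=\sum_{S\cap A=\emptyset}\|\partial_Sf_\rho\|^2\le5^D\|f_\rho\|^2 .$$
With probability at least $1-2\varepsilon$, the sum of the $\beta_S$ is at most $5^D\|f_\rho\|^2/\varepsilon$ and also $|f|\ge\|f_\rho\|/K_1$. In that case $\Psi(b)\le K_1+5^DK_1^2/\varepsilon=\varepsilon K$. Otherwise $\Psi(b)\le K$. ∎

### C.2 The blocks absorb the multipliers

An *$s$-thinning* of a set keeps each element independently with probability $s$.

**Lemma C.2.** *Let $c$ be a polynomial of degree at most $D$ on $\{0,1\}^Q$ with $c(\mathbf 0)=0$. Let $\mathcal N(X)=\mathsf E[c(Y)^2\mid X]$, where $Y$ is drawn from the pool $X$ as in $\nu$. If $X$ is a $(1/B)$-thinning of a fixed set $X'$, then $\mathsf E\,\mathcal N(X)\le\mathcal N(X')/\Lambda$.*

*Proof.* Let $\varphi(s)$ be the expectation of $c^2$ on an $s$-thinning of $X'$. This is a polynomial of degree at most $2D$, nonnegative on $[0,1]$, with $\varphi(0)=0$. Let $\varphi^*$ be its maximum on $[0,1]$. The Markov brothers' inequality gives $|\varphi'|\le8D^2\varphi^*\le G\varphi^*/2$ there.

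Some grid point $j/G$, $j\in[G]$, is within $1/G$ of a maximizer, and so has $\varphi(j/G)\ge\varphi^*/2$. Therefore
$$\mathcal N(X')=\frac1G\sum_{j=1}^G\varphi(j/G)\ge\frac{\varphi^*}{2G},\qquad\mathsf E\,\mathcal N(X)=\frac1G\sum_{j=1}^G\varphi\Big(\frac j{GB}\Big)\le\frac{G\varphi^*}{2B}.$$
The claim follows from $B=\Lambda G^2$. ∎

**Lemma C.3.** $\mathsf E\Psi(\lambda a)\le\mathsf E\Psi(b)+\varepsilon K$.

*Proof.* Fix $z$ and $(Y_i)_{i\notin Z}$. This fixes $g(z)$. For $S\subseteq Z$, the derivative $\partial_Sg(z)$ now depends only on $(Y_i)_{i\in S}$. It is a polynomial of degree at most $D$ that vanishes whenever one of these blocks is zero. In particular, $b_S$ depends only on $(X_i)_{i\in S}$.

Jensen's inequality gives $\mathsf E\Psi(\lambda a)\le\mathsf E\Psi(\lambda b)$. We replace the $\lambda_i$ by $1$ one at a time, and show that each replacement lowers the expectation by at most $K2^{-R}\le\varepsilon K/M$.

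Fix $i\in Z$, all other pools and all other multipliers. The entries with $i\notin S$ are then constant. Write the remaining entries as $\lambda_i\mathbf c(X_i)$. Up to an additive constant, $\Psi$ equals $\psi(\lambda_i\mathbf c(X_i))$, where $\psi$ is concave and nondecreasing, $\psi(\mathbf 0)=0$, and $0\le\psi\le K$.

Let $X^{(n)}$ denote a pool of level $n$, and put $\psi_n=\mathsf E\psi(\mathbf c(X^{(n)}))$. For $j\le n$, we can obtain $X^{(n-j)}$ from $X^{(n)}$ by $j$ successive $(1/B)$-thinnings. Apply Lemma C.2 to each entry and average over the other blocks of $S$. This gives, entrywise,
$$\mathsf E\big[\Lambda^j\mathbf c(X^{(n-j)})\,\big|\,X^{(n)}\big]\le\mathbf c(X^{(n)}).$$
By Jensen's inequality, $\mathsf E\psi(\Lambda^j\mathbf c(X^{(n-j)}))\le\psi_n$.

For $j\le n<R$ we have $p_{n-j}=2^jp_n$. Also $\Pr[L\ge R-j]\le2^{j-R}$ for all $j\ge 0$. Hence, by (6),
$$\mathsf E\psi(\lambda_i\mathbf c(X_i))\le\sum_{n<R}\sum_{j\le n}q_jp_{n-j}\psi_n+K\sum_jq_j2^{j-R}\le\sum_{n\le R}p_n\psi_n+K2^{-R}.$$
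The sum on the right is $\mathsf E\psi(\mathbf c(X_i))$, as required. ∎

### C.3 Multipliers amplify a spread leaf

The next lemma is a weighted second-moment argument.

**Lemma C.4.** *Let $\mu$ be a distribution on $m$-element subsets of $[M]$, where $1\le m\le D$, such that $\Pr_\mu[i\in S]\le\omega$ for all $i$. Let $\mathcal F$ be the family of $S$ in its support with $\prod_{i\in S}\lambda_i\ge\mu(S)^{-3}$. With probability at least $1/2$, every set that meets all members of $\mathcal F$ has size at least $K$.*

*Proof.* Write $S=\{s_1<\dots<s_m\}$. Let $\mu_j(S)$ be the probability under $\mu$ that the $j$th smallest element is $s_j$, given that the earlier ones are $s_1,\dots,s_{j-1}$. Thus $\prod_j\mu_j(S)=\mu(S)$.

Realize each $\lambda_i$ as a nonincreasing function of an independent uniform $\xi_i\in[0,1]$. Let $E_S$ be the event that $\xi_{s_j}<\sqrt{\mu_j(S)}/6$ for all $j$. By (6), $E_S$ implies $S\in\mathcal F$. Define
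$$W_S=\frac{\mu(S)\mathbb 1_{E_S}}{\Pr[E_S]},\qquad W=\sum_SW_S,\qquad W_\cap=\sum_{S\cap S'\ne\emptyset}W_SW_{S'},$$
where the last sum is over ordered pairs and includes $S=S'$. Then $\mathsf EW=1$ and $\mathrm{Var}\,W\le\mathsf EW_\cap$.

For $I\subseteq[m]$, put $S_I=\{s_j:j\in I\}$. For nonempty $T$, put $\deg(T)=\Pr_{S'\sim\mu}[T\subseteq S']\le\omega$. If $S\cap S'=S_I$, then
$$\mathsf E[W_SW_{S'}]\le\mu(S)\mu(S')\prod_{j\in I}\frac6{\sqrt{\mu_j(S)}}.$$
Sum over $S'$, use $\deg\le\sqrt{\omega\deg}$, and apply Jensen's inequality:
$$\mathsf EW_\cap\le\sqrt\omega\sum_{\emptyset\ne I\subseteq[m]}6^{|I|}\Big(\mathop{\mathsf E}_{S\sim\mu}\frac{\deg(S_I)}{\prod_{j\in I}\mu_j(S)}\Big)^{1/2}.$$

The inner expectation equals $\sum_S\deg(S_I)\prod_{j\notin I}\mu_j(S)$. For fixed $S_I=T$, summing out the free positions from last to first shows that these products add up to at most $1$. So the inner expectation is at most $\sum_{|T|=|I|}\deg(T)=\binom m{|I|}\le2^m$. Hence
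$$\mathsf EW_\cap\le(7\sqrt2)^m\sqrt\omega\le10^D\sqrt\omega=\frac1{16K}.$$

By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $W\ge1/2$ and $W_\cap\le1/(4K)$. Suppose so, and let $A$ meet every member of $\mathcal F$. Assign each $S$ with $W_S>0$ to an element of $A\cap S$. Sets assigned to the same element intersect, so Cauchy–Schwarz gives $W^2\le|A|W_\cap$. Thus $|A|\ge K$. ∎

**Lemma C.5.** *Condition on $\mathbf Y$ and on reaching a given $\tau$-spread leaf $\rho$. Then $\Psi(\lambda a)=K$ with probability at least $1/4$.*

*Proof.* Write $\Phi=\Phi(g_\rho)$ and $w_i=w_i(g_\rho)$. The leaf is undecided and $g$ never vanishes, so $0<|g(z)|\le2\Phi$. Let
$$H(z)=\sum_S|\partial_Sg(z)|,$$
where $S$ ranges over the nonempty unqueried subsets of $Z$.

The unqueried bits are uniform, and $\partial_Sg$ does not depend on the bits in $S$. So by (1),
$$\mathsf EH\ge\sum_{S\ne\emptyset}2^{-|S|}\,|\mathsf E\,\partial_Sg_\rho|=\Phi.$$
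Also by (1), the terms with $i\in S$ add up to at most $3^Dw_i$, and flipping $z_i$ changes $H$ by at most $2\cdot3^Dw_i$. The Efron–Stein inequality gives
$$\mathrm{Var}\,H\le9^D\sum_iw_i^2\le9^DD\tau\Phi^2\le\Phi^2/8 .$$
Therefore $H(z)\ge\Phi/2$ with probability at least $1/2$. Fix such a $z$.

For some $m\in[D]$, the terms with $|S|=m$ have total $H_m\ge\Phi/(2D)$. On these sets define $\mu(S)=|\partial_Sg(z)|/H_m$. Each $i$ has probability at most $3^D\tau\Phi/H_m\le\omega$ under $\mu$, so Lemma C.4 applies. Moreover $a_S\ge\mu(S)^2/(16D^2)$. Every $S\in\mathcal F$ therefore has
$$(\lambda a)_S\ge\frac1{16D^2\mu(S)}\ge\frac1{16D^2\omega}\ge K.$$
With probability at least $1/2$ over $\lambda$, every $A$ either has size at least $K$ or misses some member of $\mathcal F$. In both cases $|A|+\sum_{S\cap A=\emptyset}(\lambda a)_S\ge K$. ∎

This establishes (5) and completes the proof of Lemma B.1.
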